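# Asymptotic Memory Span of Resource-Limited Estimation Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organism usually faces more fluctuating signals than it has memory variables. In the resource-limited estimation model of Tottori and Kobayashi, a linear memory with $d$ variables follows at most $d$ combinations of the signals, however much energy is available. This Letter determines what the best nonlinear memory can do. We consider $n$ independent, identical Ornstein–Uhlenbeck signals at fixed $d$, in the limit where the energy availability $\delta$ diverges, the sensory uncertainty is $\delta^{\theta+o(1)}$, and $n\sim\nu\ln\delta$. Over all time-independent strategies, the optimal cost relative to memoryless estimation tends to $\exp(-2c_d(\theta)/\nu)$ with an explicit exponent $c_d$, except at $\theta=1$ when $d\ge2$. For $0<\theta<1$, one variable has $c_1=1-\theta$, so its span fades continuously as sensory noise grows. Two or more variables have $c_d=d$ throughout this range, and their exponent drops abruptly to zero beyond it. In the same range, an external clock restores the exponent $1$ to a single variable.

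---

*Introduction.—* Biological memories are noisy, costly to operate, and few in number compared with the features of the environment. Tottori and Kobayashi developed an optimal control theory for estimation under such limitations [1–3]. For one signal and one memory variable, they showed that a linear memory pays off only at intermediate sensory uncertainty [1], in line with human experiments [4].

Their discriminants address whether memory should be used. We ask how many signals it can hold once it is worth using. Unequal state and memory dimensions were mentioned as a future direction in Ref. [2], but we know of no solution. Linear strategies cannot be assumed optimal here, as Witsenhausen's counterexample warns [5].

The closest earlier result is that of Koyluoglu *et al.* [6], who derived an information-theoretic bound for storing several items in diffusing variables. There the items are static, and encoding carries no control cost. Other work relates sensing and control performance to information rates [7,8]. In the present problem, a noisy variable must compute its own code from noisy observations, keep it current, and pay for every step. We solve this problem asymptotically and find that one variable and two variables obey different laws.

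*Model.—* We use the model of Ref. [1] with a stationary state $x_t\in\mathbb R^n$ and a memory $z_t\in\mathbb R^d$:

$$dx_t=-x_t\,dt+\sqrt D\,d\omega_t,\qquad y_t\sim\mathcal N(x_t,EI),\qquad dz_t=v(y_t,z_t)\,dt+\sqrt F\,d\xi_t. \tag{1}$$

The observation noise is drawn afresh at each instant [see Sec. I in Supplemental Material]. The objective is

$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\left[Q|x_t-\hat x(y_t,z_t)|^2+M|v(y_t,z_t)|^2\right]dt. \tag{2}$$

Let $J^*$ be its infimum over all measurable, time-independent $v$ and $\hat x$. The memory need not have a stationary distribution.

Following Ref. [1], let $\beta=E/D$ and $\delta=QD/MF$, and put $\kappa=2\beta/(1+2\beta)$. The best memoryless strategy costs $J_0=nQD\kappa/2$.

*Linear Strategies.—* For $n=d=1$, Ref. [1] shows that a memory-based optimum among the controls $v=-\Phi_{zy}y-\Phi_{zz}z$ requires $\Theta_Q\ge1$, where

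$$\Theta_Q=\frac{2\beta^2\delta}{(1+2\beta)^2(1+4\beta)}=\frac{\Gamma}{2(1+4\beta)},\qquad \Gamma:=\kappa^2\delta. \tag{3}$$

If $\beta=\delta^\theta$ and $\delta\to\infty$, this discriminant diverges exactly when $-1/2<\theta<1$.

For $n>d$, a linear memory is driven only by $\Phi_{zy}x$. At least $n-d$ orthogonal components of $x$ are independent of this input and keep their memoryless error. Hence every linear control has $J/J_0\ge1-d/n$.

*Theoretical Analysis.—* Fix $d$, and take any sequence of parameters with

$$\delta\to\infty,\qquad \frac{\ln\beta}{\ln\delta}\to\theta\in\mathbb R,\qquad \frac n{\ln\delta}\to\nu\in(0,\infty). \tag{4}$$

In this limit, the relative benefit of linear memory vanishes.

**Theorem 1.** *Assume (4), with $\theta\ne1$ if $d\ge2$. Then*

$$\frac{J^*}{J_0}\longrightarrow\exp\left(-\frac{2c_d(\theta)}{\nu}\right), \tag{5}$$

*where $c_d$ is given by the following table.*

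| Sensory uncertainty | $d=1$ | $d\ge2$ |
|---|---|---|
| $\theta\le-1/2$ | $0$ | $0$ |
| $-1/2<\theta\le0$ | $1+2\theta$ | $d(1+2\theta)$ |
| $0<\theta<1$ | $1-\theta$ | $d$ |
| $\theta=1$ | $0$ | excluded |
| $\theta>1$ | $0$ | $0$ |

The lower bounds are proved in Sec. II of the Supplemental Material, and matching strategies are constructed in Secs. III and IV. The excluded point has no single value: by a diagonal argument from either side, both $1$ and $e^{-2d/\nu}$ occur as limits there.

Equation (5) gives the memory span. The number of signals for which the cost can be reduced to a fixed fraction $\rho<1$ of $J_0$ is, to leading order,

$$n=\frac{2c_d(\theta)\ln\delta}{\ln(1/\rho)}. \tag{6}$$

Equation (5) also has the form of the Gaussian distortion–rate function for a memory with $\delta^{c_d}$ states. For $-1/2<\theta<1$, up to factors $\delta^{o(1)}$,

$$\text{number of usable states}=\begin{cases}\Theta_Q,&d=1,\\ \Gamma^d,&d\ge2.\end{cases} \tag{7}$$

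Thus the discriminant of Ref. [1] counts the states of the best scalar memory. It does not govern larger memories. For $0<\theta<1$, two variables follow $2/(1-\theta)$ times as many signals as one, and this factor is unbounded as $\theta\to1$.

The mechanism is a difference between two budgets. Before its content becomes outdated, a memory can afford to move past about $\Gamma$ distinguishable positions. Consulting the observation costs about $1+\beta$ times more, so it can afford only about $\Theta_Q$ consultations.

A single variable must pass through every state between its old value and its new one. Each of these states must be able to stop it when the signals call for that state, so each passage requires a consultation. With two variables, one can serve as a program counter while the other is written. The memory then bypasses most states without consulting the observation. Finally, the position at which the counter pauses stores information too, so no dimension is lost.

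The role of the counter can be isolated [see Sec. V in Supplemental Material].

**Theorem 2.** *Assume (4), $d=1$, and $0<\theta<1$. If $v$ and $\hat x$ may depend on time, the infimum of $J/J_0$ tends to $e^{-2/\nu}$. Time-periodic strategies attain this limit.*

Periodic strategies therefore outperform all time-independent ones in this regime, although the environment has no periodicity.

*Discussion.—* The nonmonotonic dependence on sensory uncertainty found in Ref. [1] persists in the limit (4) for unrestricted nonlinear strategies. Its shape at high noise depends on the memory dimension: the decline is continuous for $d=1$ and discontinuous for $d\ge2$. This jump concerns the limiting cost as a function of $\theta$. It differs from the jump of linear gains at finite parameters in Ref. [1].

Several ingredients have precedents. Clocks are known to strengthen finite-state memories in hypothesis testing [9]. Our codes use Wyner–Ziv binning in a periodic form [10]. The dynamics draw on serial scanning [11], Brownian computation [12], and the stabilization of memory by discrete attractors [13].

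Our results are asymptotic, and convergence may be slow because $n$ grows only logarithmically in $\delta$. They do not identify exact minimizers at finite parameters. The crossover at $\theta=1$ for $d\ge2$ also remains to be described.

---

# Supplemental Material

## I. Review of the Formulation

As in the Fokker–Planck equation of Ref. [3], the memory drift is the average

$$b(x,z)=\mathbb E[v(y,z)\mid x],$$

and the costs are also averaged over $y$. A strategy consists of Borel functions $v,\hat x$ and a weak solution with $z_0=0$. Here $(\omega,\xi)$ is a standard Wiener process for a filtration $\mathcal F_t$ to which $(x,z)$ is adapted. In particular, $\xi$ remains a Wiener process after conditioning on the whole path $x$.

Measure $x$, $z$, and $J$ in units of $\sqrt{D/2}$, $\sqrt{F/2}$, and $MF/2$. Then

$$dx=-x\,dt+\sqrt2\,d\omega,\qquad y\sim\mathcal N(x,2\beta I),\qquad dz=b(x,z)\,dt+\sqrt2\,d\xi. \tag{S1}$$

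The running cost is $\delta|x-\hat x|^2+|v|^2$, and $J_0=n\kappa\delta$. Put $\gamma=\max\{0,\min(1,1+2\theta)\}$. Under (4),

$$n=\delta^{o(1)},\qquad 1+\Gamma=\delta^{\gamma+o(1)},\qquad 1+\Theta_Q=\delta^{c_1+o(1)}.$$

We use a standard consequence of Girsanov's theorem [14]. Let $b_0(z)$ be bounded and measurable. Given $(\mathcal F_t,x)$, the relative entropy of $z_{[t,t']}$ with respect to the diffusion with drift $b_0$ started at $z_t$ satisfies

$$\mathrm{KL}\le\frac14\,\mathbb E\left[\int_t^{t'}|b(x_u,z_u)-b_0(z_u)|^2du\ \Big|\ \mathcal F_t,x\right]. \tag{S2}$$

We also use two inequalities for a law $\mathbb P$ and a reference law $\mathbb P^0$ [15]. Pinsker's inequality bounds their total variation distance by $\sqrt{\mathrm{KL}/2}$. Data processing gives, for any event $\mathcal A$,

$$\mathbb P(\mathcal A)\ln\frac1{\mathbb P^0(\mathcal A)}\le\mathrm{KL}+\ln2. \tag{S3}$$

## II. Lower Bounds on the Objective Function

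In this section, we prove $\liminf J^*/J_0\ge e^{-2c_d/\nu}$. Section II A reduces the problem to counting memory states. Sections II B–D count them in three regimes.

### A. Reduction to a Counting Bound

It suffices to consider strategies with $J\le2J_0$. Set

$$\tau=n\kappa,\qquad C=3J_0+1/\kappa.$$

Move the time origin to an independent uniform point of a sufficiently long interval, and include this point in $\mathcal F_0$. By the definition of $J$, for every $t\in[0,\tau+1]$,

$$\delta\,\mathbb E|x_t-\hat x_t|^2\le J+J_0/n,\qquad \mathbb E|v_t|^2\le C. \tag{S4}$$

From now on in this section, $z_0$ denotes the memory at the new origin.

**Lemma 1.** *Let $t\ge\tau$, and let $z'$ be a random variable. Suppose that, given $\mathcal F_0$, the law of $(x_t,z')$ restricted to an event of overall probability $1-o(1)$ is at most $\delta^{c+o(1)}$ times the product of the law of $x_t$ and a probability measure. Let $y$ be a fresh observation of $x_t$. Then, for every estimator $\hat x$ based on $(\mathcal F_0,y,z')$ and every $0<\rho<e^{-2c/\nu}$,*

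$$\mathbb P(|x_t-\hat x|^2\le\rho n\kappa)\to0.$$

*Proof.* Given $(\mathcal F_0,y)$, the state $x_t$ is Gaussian with covariance $\kappa'I$, where

$$1/\kappa'=1/\kappa+1/(e^{2t}-1).$$

Since $t\ge n\kappa$, we have $\kappa'/\kappa\to1$. By the law of large numbers, with probability $1-o(1)$ this Gaussian density at $x_t$ is at most $(2\pi e\kappa)^{-n/2}e^{o(n)}$.

A ball of squared radius $\rho n\kappa$ has volume at most $(2\pi e\rho\kappa)^{n/2}$. Under the product law, the density bound and $|x_t-\hat x|^2\le\rho n\kappa$ therefore hold together with probability at most $\rho^{n/2}e^{o(n)}$. This still tends to zero after multiplication by $\delta^{c+o(1)}=e^{nc/\nu+o(n)}$. ∎

If $z'$ can be replaced by $z_t$, for some $t\le\tau+1$, with an $o(1)$ change of the joint law in total variation, Eq. (S4) gives $\liminf J/J_0\ge e^{-2c/\nu}$.

### B. Bound for Every Memory Dimension

Let $h=1/(nC)\le\min(1,\tau)$. Let $z'$ be $z_\tau$ plus an independent $\mathcal N(0,2hI)$ vector. By Eq. (S2) with $b_0=0$, replacing $z_{\tau+h}$ by $z'$ changes the joint law with $(\mathcal F_0,x)$ by at most $\sqrt{Ch/8}\to0$.

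Since $\tau C=3n^2\Gamma+n\ge1$, Eq. (S4) gives $\mathbb E|z'-z_0|=O(\tau\sqrt C)$. Thus, with probability $1-o(1)$, $z'$ lies in the cube of half-side $n\tau\sqrt C$ centered at $z_0$. Its density given $(\mathcal F_0,x)$ is at most $(4\pi h)^{-d/2}$.

Lemma 1 applies with the uniform measure on this cube and the factor

$$(2n\tau\sqrt C)^d(4\pi h)^{-d/2}\le(n^{3/2}\tau C)^d=\delta^{d\gamma+o(1)}.$$

Consequently,

$$\liminf J/J_0\ge e^{-2d\gamma/\nu}. \tag{S5}$$

This settles $\theta\le0$ for all $d$, and $\theta<1$ for $d\ge2$. The argument also applies to time-dependent strategies, because the time origin belongs to $\mathcal F_0$.

### C. Reference Dynamics at High Sensory Uncertainty

Let $\theta>0$. The event $\mathcal G=\{\sup_{0\le t\le\tau+1}|x_t|^2\le n^3\}$ has probability $1-O(1/n)$, since the expected supremum over a unit interval is $O(n)$.

The $\chi^2$ divergence of $\mathcal N(0,2\beta I)$ from $\mathcal N(x,2\beta I)$ is $e^{|x|^2/2\beta}-1$. The Cauchy–Schwarz inequality, used as in the Chapman–Robbins bound [16], gives

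$$|b(x,z)-b(0,z)|^2\le\left(e^{|x|^2/2\beta}-1\right)\mathbb E\left[|v(y,z)|^2\mid x\right].$$

On $\mathcal G$, the prefactor is at most $n^3/\beta$ for large $\delta$. In particular, $\mathbf 1_{\mathcal G}b(0,z_t)$ is defined almost everywhere and is square integrable on $[0,\tau+1]$.

Let $b_0$ be $b(0,\cdot)$, set to zero where it is undefined or its norm exceeds a large cutoff. By dominated convergence, the cutoff can be chosen so that, for all intervals $\mathcal I\subset[0,\tau+1]$,

$$\mathbb E\left[\mathbf 1_{\mathcal G}\int_{\mathcal I}|b-b_0|^2dt\right]\le U|\mathcal I|+\frac1n,\qquad U:=\frac{2n^3C}\beta=\delta^{1-\theta+o(1)}. \tag{S6}$$

We call the diffusion with drift $b_0$ the reference process. It does not sense the environment.

If $\theta>1$, then $U\tau\to0$. By Eqs. (S2) and (S6), we may replace $z_\tau$ by the reference process run from $z_0$ for time $\tau$. That variable is independent of $x_\tau$ given $\mathcal F_0$, so Lemma 1 applies with $c=0$. This settles $\theta>1$.

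### D. Bound for One Memory Variable

Let $d=1$ and $0<\theta\le1$. Put $\alpha=n(U+n)$. For the reference process, let $T_{a'}$ be the hitting time of $a'$, and define

$$\phi(a,a')=\mathbb E^0_a\,e^{-\alpha T_{a'}}.$$

This function is continuous in $a'$ and decreases from $1$ to $0$ on either side of $a$. By continuity of paths and the strong Markov property,

$$\phi(a,a'')=\phi(a,a')\,\phi(a',a'')\quad\text{if $a'$ lies between $a$ and $a''$}. \tag{S7}$$

Define increasing landmarks $a_j$, $j\in\mathbb Z$, by $a_0=z_0$ and $\phi(z_0,a_j)=e^{-|j|}$. They are $\mathcal F_0$-measurable.

*The memory passes few landmarks.* Let $N=\lceil2\alpha\tau\rceil+1$. The reference process leaves $(a_{-N},a_N)$ by time $\tau$ with probability at most $2e^{\alpha\tau-N}\le e^{-\alpha\tau}$. By Eqs. (S2), (S3), and (S6), the actual memory does so with probability at most

$$\mathbb P(\mathcal G^c)+\frac{U\tau/4+1}{\alpha\tau}\to0.$$

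*Its position between landmarks is soon forgotten.* Let $\zeta$ be an independent exponential time of rate $\alpha$. Let $\mathcal R(a,\cdot)$ be the law at time $\zeta$ of the reference process started at $a$. Stopping at $T_z$ and using the memorylessness of $\zeta$ gives

$$\mathcal R(a,\cdot)\ge\phi(a,z)\,\mathcal R(z,\cdot).$$

For $z\in(a_{-N},a_N)$, take the last landmark $a_j$ on the way from $z_0$ to $z$. Equation (S7) gives $\phi(a_j,z)\ge e^{-1}$. Hence

$$\mathcal R(z,\cdot)\le e\sum_{|j|<N}\mathcal R(a_j,\cdot). \tag{S8}$$

The right side depends only on $\mathcal F_0$ and has mass at most $2eN=\delta^{1-\theta+o(1)}$. Thus Lemma 1 applies to $x_\tau$ and $z'\sim\mathcal R(z_\tau,\cdot)$ with $c=1-\theta$.

*Return to the actual process.* By Eqs. (S2) and (S6), replacing $z'$ by $z_{\tau+\zeta}$ changes the joint law with $(\mathcal F_0,x)$ by at most

$$\mathbb P(\mathcal G^c)+\mathbb P(\zeta>1)+\sqrt{(U/\alpha+1/n)/8}\to0.$$

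Moreover, $\mathbb E|x_{\tau+\zeta}-x_\tau|^2\le2n/\alpha\to0$. Since $\beta\to\infty$, observations of these two states can be coupled to agree with probability $1-o(1)$.

The actual squared error at time $\tau+\zeta$ therefore exceeds $\rho n\kappa$ with probability $1-o(1)$, for every $\rho<e^{-2(1-\theta)/\nu}$. Averaging Eq. (S4) over $\zeta\le1$ gives $\liminf J/J_0\ge e^{-2(1-\theta)/\nu}$. This completes the lower bounds.

## III. Reformulation of Estimation as a Search

We turn to the upper bound. If $c_d=0$, the memoryless strategy suffices, so assume $-1/2<\theta<1$. By passing to subsequences, we may also assume that either $\beta\to\infty$ or $\beta$ is bounded.

Fix $0<R<c_d/\nu$ and $\varepsilon>0$. Constants in $O(\cdot)$ may depend on these choices but not on $\delta$.

### A. Block Code

For a block of $k$ signals, the residual $\eta=(x-(1-\kappa)y)/\sqrt\kappa$ is standard Gaussian and independent of $y$. Given a stored label $a$, we use the estimator $(1-\kappa)y+\sqrt\kappa\,g_a(y)$. Its squared error is $\kappa\mathcal L_a$, where $\mathcal L_a=|\eta-g_a(y)|^2$.

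The next lemma supplies scores $\psi_a$ that identify good labels and can be realized as memory drifts.

**Lemma 2.** *There are fixed integers $k$ and $2\le q\le e^{kR}$ such that, for large $\delta$, there exist functions $g_a,\psi_a,\tilde\psi_a$, $a=1,\dots,q$, with*

$$\mathbb E\left[\max_a\{\mathcal L_a+\psi_a(x)\}-\max_a\psi_a(x)\right]\le k(e^{-2R}+\varepsilon). \tag{S9}$$

*Here $|g_a|=O(1)$, $|\psi_a(x)|=O(1+|x|)$, and $\psi_a$ is $O(\kappa^{-1/2})$-Lipschitz. Furthermore,*

$$\psi_a(x)=\mathbb E[\tilde\psi_a(y)\mid x],\qquad \mathbb E[\tilde\psi_a(y)^2\mid x]=O(1+\beta+|x|^2).$$

*Proof.* First let $\beta\to\infty$. By the Gaussian rate–distortion theorem [15], for large $k$ there are $q=\lfloor e^{kR}\rfloor$ constant vectors $g_a$ with $\mathbb E\min_a|x-g_a|^2<k(e^{-2R}+\varepsilon)$. Take

$$\psi_a(x)=2x\cdot g_a-|g_a|^2,\qquad\tilde\psi_a=\psi_a.$$

Since $\eta-x\to0$ in $L^2$, we have $\mathcal L_a+\psi_a-|x|^2\to0$ in $L^1$. The left side of Eq. (S9) therefore tends to $\mathbb E\min_a|x-g_a|^2$.

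For bounded $\beta$, we use periodic binning [10]. Choose $\sigma,r>0$ with

$$\frac{\sigma^2}{1+\sigma^2}<e^{-2R}+\varepsilon,\qquad 1+\sigma^2<r^2<\sigma^2e^{2R}.$$

On the $k$-dimensional torus of side $4r\sqrt k$, place $q=\lfloor e^{kR}\rfloor$ independent Poisson point sets, labeled by $a$. Give each an intensity of $1/k$ points per ball of radius $r\sqrt k$.

Let $\bar u$ be uniform on the torus and independent of $\eta$, and put $u=\bar u+\eta$. Let $p$ be the point nearest to $u$, and $f(u)$ its label (label $1$ if there are no points). If set $a$ has exactly one point $p'$ within $r\sqrt k$ of $\bar u$, put $\bar g_a(\bar u)=(p'-\bar u)/(1+\sigma^2)$. Otherwise put $\bar g_a(\bar u)=0$.

As $k\to\infty$, each of the following holds with probability tending to one:

- $|p-u|\le\sigma\sqrt k$, because $q(\sigma/r)^k/k\to\infty$.
- $|p-\bar u|<r\sqrt k$, because $p-u$ is independent of $\eta$.
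- No other point with label $f(u)$ lies within $r\sqrt k$ of $\bar u$, because the expected number of such points is at most $1/k$.

When all three hold,

$$\eta-\bar g_{f(u)}(\bar u)=\frac{\sigma^2\eta-(p-u)}{1+\sigma^2}.$$

This event contributes at most $k\sigma^2/(1+\sigma^2)$ to the mean squared error. Its complement contributes $o(k)$, since $|\bar g_a|\le r\sqrt k$. Fix $k$ and point sets for which the mean squared error is below $k(e^{-2R}+\varepsilon)$.

By dominated convergence, the decoders $\bar g_a(\bar u)$ and scores $-\lambda\mathbf 1\{f(u)\ne a\}$ satisfy Eq. (S9) strictly for large fixed $\lambda$. The inequality survives when the scores are replaced by sufficiently close $L^1$ approximations $\chi_a(u)$ that are real trigonometric polynomials.

Now set

$$\bar u=\frac{(1-\kappa)y}{\sqrt\kappa}+u_0,\qquad u=\frac{x}{\sqrt\kappa}+u_0.$$

For a uniform shift $u_0$, these variables have the law just considered. Hence some deterministic $u_0$, depending on $\delta$, gives Eq. (S9) with $g_a(y)=\bar g_a(\bar u)$ and $\psi_a(x)=\chi_a(u)$.

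Finally, each Fourier mode satisfies

$$e^{i\varphi\cdot x/\sqrt\kappa}=e^{\beta|\varphi|^2/\kappa}\,\mathbb E\left[e^{i\varphi\cdot y/\sqrt\kappa}\mid x\right].$$

Since $\beta/\kappa=\beta+1/2$ is bounded, this yields bounded $\tilde\psi_a$. ∎

### B. Words and Tests

Divide the signals into $G$ groups of $L=\lfloor n/kG\rfloor$ blocks. The $O(1)$ remaining signals are estimated without memory. A *word* assigns a label to each block of a group, so each group has

$$W=q^L\le\delta^{\nu R/G+o(1)}$$

words, numbered $0,\dots,W-1$.

For $d=1$, take $G=1$. For $d\ge2$, take $G=dH$, where the fixed integer $H$ is so large that $\nu R/G<c_1$. Since $\nu R<c_d$, we can choose $K$ to be a small positive power of $\delta$ such that eventually

$$K^4W\le\Theta_Q,\qquad\text{and, if }d\ge2,\quad K^5W^H\le\Gamma. \tag{S10}$$

Let $\mu=\mathbb E\max_a\psi_a$. The *test* of a word $A=(a_1,\dots,a_L)$, in a group with blocks $x^1,\dots,x^L$, is

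$$\Psi_A(x)=\sum_{j=1}^L\psi_{a_j}(x^j)-L(\mu-\varepsilon).$$

Define $\tilde\Psi_A(y)$ in the same way from $\tilde\psi_a$. Using $\tilde\Psi_A$ as a control produces the drift $\Psi_A$.

Each memory position will display one word per group. Call the memory *valid* when every displayed word has test at least $-2$. For a valid memory, the sum of $\mathcal L$ over all blocks is at most

$$\sum_{\text{blocks}}\max_a(\mathcal L_a+\psi_a)-GL(\mu-\varepsilon)+2G.$$

By Eq. (S9), this expression has mean at most $n(e^{-2R}+2\varepsilon)+O(1)$. Both it and $\sum_{\text{blocks}}\max_a\mathcal L_a$ have $L^2$ norm $O(n)$. By Cauchy–Schwarz, it therefore suffices to construct a control with two properties:

- **(a)** The expected fraction of time spent invalid is $o(1)$.
- **(b)** The control cost is $o(J_0)$.

These give $\limsup J^*/J_0\le e^{-2R}+2\varepsilon$. Letting $R\uparrow c_d/\nu$ and $\varepsilon\downarrow0$ then completes Theorem 1.

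We check (a) and (b) on consecutive windows of length $\kappa/K$, with arbitrary initial memory. Call a window *calm* if every test varies by at most $1$ in it, and every group has a word whose test stays at least $1$.

A window is calm with probability $1-o(1)$. Indeed, the best initial test in a group has mean $L\varepsilon$ and variance $O(L)$. All tests are $O(\sqrt{n/\kappa})$-Lipschitz, while the maximal displacement of $x$ has mean square $O(n\kappa/K)$.

Throughout any window, Lemma 2 also gives, for all words,

$$\mathbb E[\tilde\Psi_A^2\mid x_t]\le S,\qquad \mathbb ES=O\big(n^3(1+\beta)\big), \tag{S11}$$

where $S\ge1$ is a constant multiple of $n^2(1+\beta+\sup|x_t|^2)$.

## IV. Construction of the Memory Control

### A. Control of Intrinsic Noise

Rescale time and memory diffusively so that a window has length $T_0$. This length is specified below and is at most a power of $\delta$. The rescaling preserves both the noise $\sqrt2\,d\xi$ and the *action* $\int|v|^2dt$. An expected action $\mathcal S$ per window thus gives

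$$\frac{\text{control cost}}{J_0}=\frac{K\mathcal S}{n\Gamma}. \tag{S12}$$

For each path $x$, the drifts below are bounded on finite time intervals. Weak solutions therefore exist by Girsanov's theorem.

Let $[u]$ be the integer nearest to $u$. Call the noise *quiet* if, throughout the window,

$$|Y_{t'}-Y_t|\le0.01\,\{1+K(t'-t)\}\qquad(t\le t') \tag{S13}$$

for each of the processes $Y=\sqrt2\,\xi_i$ and $Y=\sqrt2\int\mathrm{sgn}(z_i-[z_i])\,d\xi_i$. These are Brownian motions, even conditionally on $x$ and the past.

Equation (S13) holds if their oscillations on consecutive intervals of length $1/K$ are all at most $0.005$. Its conditional failure probability is therefore $O(KT_0e^{-\mathrm{const}\cdot K})$, which is smaller than every power of $1/\delta$. Failures contribute negligibly to (a) and (b).

With quiet noise, a coordinate whose drift is at least $K$ advances by at least $0.99Kt-0.01$ in time $t$. In particular, it cannot retreat by more than $0.01$ within a region of such drift. We use this rule and its mirror image repeatedly.

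### B. One Memory Variable

Take $T_0=W$. For each integer $j$, with $A=j\bmod W$, set

$$v(y,z)=\begin{cases}K,&j\le z<j+\tfrac12,\\ -K\tilde\Psi_A(y),&j+\tfrac12\le z<j+1.\end{cases}$$

Display the word $A$ on $[j+\frac14,j+\frac54)$.

Consider a calm window with quiet noise. The memory cannot cross the first half of any cell backward. It cannot cross forward the second half of a cell whose test stays at least $1$. Such a cell occurs in every period, so at most $W+3$ display intervals are visited.

If a word has test below $-2$ at some time, its test is at most $-1$ throughout. The drift is then at least $K$ on $[j,j+\frac32)$. After its first visit to the display interval, the memory leaves that interval permanently within time $2/K$. The invalid time is thus $O(W/K)=o(T_0)$, which proves (a).

The expected action is at most $K^2W\,\mathbb ES$. By Eqs. (S10)–(S12), the relative control cost is $O(n^2K^3W/\Theta_Q)=O(n^2/K)$. This proves (b).

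### C. Instructions for Two or More Variables

Write $z=(s,w_1,\dots,w_{d-1})$ and $m_i=[w_i]$. By default, the counter $s$ has control $K$, and each register $w_i$ has control $-K\,\mathrm{sgn}(w_i-m_i)$.

A program is a cyclic list of $P$ instructions. Instruction $j$ occupies $s\in[6j,6j+6)$ modulo $6P$, with local coordinate $\tilde s$. It is executed between the first hitting times of $\tilde s=0$ and $\tilde s=6$. Put $B=H+2$ and $T_0=KP$. There are two kinds of instruction.

- **Inc$(i,r,\Lambda,\Psi)$**, with $\Lambda\ge2$. When $\tilde s\in[1,3]$ and $w_i\in[m-\frac14,m+\frac34]$ for an integer $m\equiv r\pmod\Lambda$, the control of $w_i$ is $K\tilde\Psi(y)$. The constant test $\Psi=\tilde\Psi=1$ is allowed.
- **Wait.** When $\tilde s\in[3,3+\Delta]$ and $m_1\equiv H\pmod B$, the control of $s$ is $-K$. The barrier width $\Delta\in(0,1)$ is chosen in Sec. IV E.

Call an execution of Wait with its barrier active a *pause*.

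Assume quiet noise. During an execution, $\tilde s\ge-0.01$, so no other instruction acts. Every execution other than a pause takes at most $7/K$.

By Tanaka's formula [14], under the default control and away from integers,

$$d|w_i-m_i|\le-K\,dt+dY,$$

with $Y$ as in Eq. (S13). The local time at half-integers has the favorable sign. Hence default control for time $1/K$ brings a register within $0.01$ of an integer. Every complete execution ends with such a period. Apart from the first two in a window, all executions therefore start with the registers within $0.01$ of integers.

**Lemma 3.** *With quiet noise and such a start, Inc leaves all other register values unchanged. If $m_i\not\equiv r$, it also leaves $m_i$ unchanged and never applies $\tilde\Psi$. If $m_i=m\equiv r$, it ends with $m_i\in\{m,m+1\}$. The outcome is $m$ if $\Psi\le-1$ throughout, and $m+1$ if $\Psi\ge1$ throughout.*

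*Proof.* A register under default control stays within $0.02$ of its integer. Integers not congruent to $r$ are at distance at least $1/4$ from the modified region. This proves the first two claims.

Let $m\equiv r$. The default drift on $(m-\frac12,m-\frac14)$ and $(m+1,m+\frac32)$ confines $w_i$ to $(m-\frac12,m+\frac32)$. If $\Psi\le-1$, the drift on $(m,m+\frac12)$ is always at most $-K$, so this interval is not crossed.

If $\Psi\ge1$, consider the period between the first hits of $\tilde s=1.02$ and $\tilde s=3$. It lasts at least $1.9/K$, and $\tilde s\in[1,3]$ throughout. During it, the drift is at least $K$ on $(m-\frac12,m+1)$. Thus $w_i$ reaches $m+1$, where the default control holds it. ∎

### D. Program

Index the groups by $(i,l)$, with $1\le i\le d$ and $1\le l\le H$, and write their tests as $\Psi^{i,l}_A$. Put $\Lambda_l=BW^{H-l}$ for $0\le l\le H$.

Let Round$(i,\Lambda)$ be the sequence Inc$(i,r,\Lambda,1)$ for $r=1,\dots,\Lambda-1$. It rounds $m_i$ up to a multiple of $\Lambda$. One pass of the program has three stages.

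1. **Erase.** For each $i<d$, run Round$(i,\Lambda_0)$.

2. **Write.** For each $i<d$, each $l=1,\dots,H$, and each $A=0,\dots,W-2$, run Inc$(i,A\Lambda_l,\Lambda_{l-1},-\Psi^{i,l}_A)$ followed by Round$(i,\Lambda_l)$.

3. **Park.** Go through $(A_1,\dots,A_H)\in\{0,\dots,W-1\}^H$ in lexicographic order. For each tuple, do the following.
   - For $l=1,\dots,H$ such that $A_{l+1}=\dots=A_H=0$, run Inc$(1,l-1,B,\Psi^{d,l}_{A_l})$. Use the constant test $1$ instead if $A_l=W-1$.
   - Run Wait, and then Inc$(1,H,B,1)$.

The program length is $P=O(W^H)$.

At level $l$ of Write, rejecting a word advances $m_i$ by $\Lambda_l$. Once a word is accepted, the remaining instructions of that level do nothing. Write therefore ends with

$$m_i\equiv\sum_{l=1}^HA_{i,l}\Lambda_l\pmod{\Lambda_0},$$

where $A_{i,l}$ is the first accepted word, or $W-1$ if all earlier words were rejected.

In Park, $m_1\bmod B$ starts at zero and counts the words accepted so far. After $A_1,\dots,A_{l-1}$ are accepted, the candidates $A_l=0,1,\dots$ are tested at the tuples $(A_1,\dots,A_l,0,\dots,0)$. One is accepted before the prefix changes. The counter thus pauses exactly once, at the tuple of accepted words. Afterward $m_1\equiv H+1$, and the rest of the stage does nothing.

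During Wait, display the tuple encoded by $s$ and the last $H$ base-$W$ digits of each $\lfloor m_i/B\rfloor$. These are the selected words of all $dH$ groups. Elsewhere, display arbitrary words.

In a calm window, these words are valid. By Lemma 3, an accepted word has test above $-1$ at some time, and hence above $-2$ throughout. If the first $W-1$ words of a group are rejected, none has a test staying at least $1$, so the last word does.

Whether or not the window is calm, a pass applies at most $dHW$ nonconstant tests and pauses at most once. The same bounds hold for the initial partial pass after its first two instructions, because every $W$th test at each level of Park is constant.

### E. Timing and Cost

Consider a scalar diffusion with drift $-K$ on $[3,3+\Delta]$ and $K$ elsewhere. The probability that its passage from $1$ to $5$ takes longer than $P$ is continuous in $\Delta$, by Eq. (S2) and Pinsker's inequality. By Eq. (S13), it is near $0$ for $\Delta=0$ and near $1$ for $\Delta=1$. Choose $\Delta$ so that it equals $1/2$. By the strong Markov property, it is at most $1/2$ from any starting point in $[1,5]$.

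Condition on the path $x$ and the initial memory. Stop the process when the window ends or Eq. (S13) first fails. Once the registers have settled, the counter in a pause follows the diffusion just described. This has two consequences.

First, each pause has expected duration $O(P)$. After reaching $\tilde s\ge2$, the counter stays above $1$. In each further period $P$, it reaches $5$ or is stopped with conditional probability at least $1/2$.

Second, the expected number of passes is $O(K)$. Each pause that starts with settled registers either lasts longer than $P$ or is stopped, with conditional probability at least $1/2$. At most $K+1$ pauses can do so in a window of length $KP$. The expected number of such pauses is therefore at most $2K+2$, and every complete pass with a settled start contains one.

The expected time outside pauses is now $O(K)\cdot7P/K=O(P)$. Only $O(1)$ pauses precede the first complete Erase with a settled start, and they take expected time $O(P)$. In a calm window, the memory is valid during all later pauses. Since $P/T_0=1/K$, property (a) follows.

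The constant controls contribute action at most $dK^2T_0=dK^3P$. Nonconstant tests act for expected time $O(K)\cdot O(W)\cdot7/K=O(W)$, so they contribute $O(K^2WS)$ given $x$. By Eqs. (S10)–(S12),

$$\frac{\text{control cost}}{J_0}=O\left(\frac{K^4W^H}{\Gamma}+\frac{n^2K^3W}{\Theta_Q}\right)+o(1)\to0.$$

This proves (b) and completes the proof of Theorem 1. ∎

## V. One Memory Variable with an External Clock

Let $d=1$ and $0<\theta<1$, so that $\gamma=1$. Equation (S5) holds for time-dependent strategies and gives $\liminf J/J_0\ge e^{-2/\nu}$.

For the upper bound, fix $R<1/\nu$ and use $G=H$ groups. For large fixed $H$ and a small power $K$, both inequalities in Eq. (S10) hold. Use $z$ as the only register, and replace the counter by a deterministic clock of speed $K$. Run Erase and Write, which contain $P=O(W^H)$ instructions. Then apply the default register control for time $P$, and repeat.

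This strategy is periodic. A window of length $KP$ contains $O(K)$ passes. If it is calm and the noise is quiet, Lemma 3 shows that the memory is valid for all but time $O(P)$. The action bounds of Sec. IV E are unchanged. Thus (a) and (b) hold, and letting $R\uparrow1/\nu$ and $\varepsilon\downarrow0$ proves Theorem 2. ∎
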